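# Dominant-Strategy Negotiation for Distributed Multiagent Planning at Nearly Optimal Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Price negotiation lets $k$ agents who share $n$ resources plan jointly without disclosing their planning problems. However, an agent may profit by steering the prices, or be punished by rivals who react to them. We give a randomized negotiation mechanism in which bidding without regret is an *exactly dominant* strategy. Whatever the others do, an agent's expected payoff is what she would obtain at the prices of a negotiation that she never joined. The mechanism uses polynomially many rounds, allows arbitrary bounded valuations, and is ex-post individually rational. In every equilibrium its expected total welfare loss is $O(n\log^3 k)$, whereas the loss of sequential posted prices grows as $\sqrt k$. This loss is optimal up to logarithmic factors: for $\log k\lesssim n\le k$, every mechanism with polynomial communication and even approximately dominant strategies loses $\Omega(n/\log k)$. The lower bound allows randomization, private channels and arbitrary payments.

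**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Multiagent planning, dominant strategies, no-regret algorithms, communication complexity

## 1. INTRODUCTION

In this work, we determine, up to logarithmic factors, how much welfare it costs to give distributed planners dominant strategies.

Calliess and Gordon [5] coordinate players $P_1,\dots,P_k$ by introducing adversarial agents $A_1,\dots,A_n$, each of which learns a price for one shared resource. If everyone has no regret, the average plan approaches the social optimum. Only prices and consumption vectors are exchanged, so the individual planning problems may be arbitrarily large. They left open when a player should want to learn in this way, and how to modify the mechanism so that it is always incentive compatible.

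We adopt a strong reading of this question: the intended behavior should be optimal *however the other agents act*. Adding Vickrey–Clarke–Groves (VCG) payments to a negotiation does not achieve this. A rival can threaten to flood one resource if the price of another rises, and a player then does best by giving in. One-shot VCG is immune to threats, but it requires complete descriptions of the planning problems. To our knowledge, the best general mechanism with both dominant strategies and short messages visits the players in random order and offers each a single price vector. Its loss grows as $\sqrt k$ [1, 2], because it must estimate total demand from a sample.

We show that sampling can be avoided. Every player can influence the prices in every round and still be an exact price taker. The construction has three parts.

First, we add noise to the total demand, as Hsu et al. [10] do, so that each player has only a small influence $\delta$. We then *cancel* this influence, by making the probability that she is served proportional to a likelihood ratio. On its own this leaves a $\delta$ fraction of the players unserved, for a loss of roughly $\delta k+n/\delta\ge\sqrt{nk}$.

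Second, we negotiate in *phases* with decreasing noise. A player who is not served at one phase's prices falls back on those of the previous phase. Inaccurate prices are then used with correspondingly small probability.

Third, the fallbacks unbalance consumption, and announcing the imbalance would reveal the noise. We therefore divide each player's allocation into *slices*, each protected by its own noise component. Once a slice is settled, later slices can correct its imbalance.

Sec. 3 defines the mechanism and bounds its loss. Sec. 4 proves dominance and the other design goals. Sec. 5 proves the lower bound.

## 2. PRELIMINARIES

A learner who chooses $x_t$ against reward functions $\Gamma_t$ has *external regret* $\max_x\sum_t\Gamma_t(x)-\sum_t\Gamma_t(x_t)$. Her *roundwise regret* is $\sum_t[\max_x\Gamma_t(x)-\Gamma_t(x_t)]$. It is nonnegative and at least as large as her external regret.

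A strategy is *$\varepsilon$-dominant* if, against all strategies of the other agents, no alternative improves its expected payoff by more than $\varepsilon$. It is *dominant* if this holds with $\varepsilon=0$. Strategies are measurable and may be randomized. The other agents may share their private information and coins with each other.

### 2.1 Model and Notation

There are $k\ge2$ players. A *bundle* is a point of $\mathcal X=\{x\in\mathbb R^n_{\ge0}:\|x\|_1\le1\}$. Player $P_i$ has a private, upper semicontinuous valuation $v_i:\mathcal X\to[0,1]$ with $v_i(0)=0$. Her payoff is value minus payment. In the setting of [5], $v_i(x)$ is the intrinsic cost she saves when allowed to consume up to $x$. Convex planning problems give concave valuations, but we do not assume concavity.

Total consumption $X$ incurs the public penalty $B(X)=\sum_j\beta_j(X_j-y_j)$, where $y_j\ge0$. As in [5], the players are reimbursed for this penalty. Each $\beta_j$ is convex, nondecreasing, 1-Lipschitz and zero on $(-\infty,0]$. Its conjugate $\beta_j^*$ is continuous on its domain $[0,u_j]\subseteq[0,1]$. The main example is the hinge loss $\beta_j(\nu)=\max\{0,\nu\}$. The unit bounds only fix the scale.

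The remainder function $r_j(a)=ay_j+\beta_j^*(a)$ satisfies $r_j\ge0=r_j(0)$. Writing $r(a)=\sum_j r_j(a_j)$, convex duality gives

$$B(X)=\max_{a\in\prod_j[0,u_j]}\ \langle a,X\rangle-r(a).\tag{1}$$

The *welfare* of an allocation is $\sum_i v_i(x_i)-B(\sum_i x_i)$. Its maximum is $\mathrm{OPT}\in[0,k]$. The *loss* is OPT minus the welfare.

A *mixed plan* of $P_i$ is a point $p=(x(p),v(p))$ of $F_i=\mathrm{conv}\{(x,v_i(x)):x\in\mathcal X\}$. For a profile of mixed plans, put

$$W(p_1,\dots,p_k)=\sum_i v(p_i)-B\Big(\sum_i x(p_i)\Big).$$

This function is concave and takes values in $[-k,k]$. If two profiles mix the same plans with weight arrays $\lambda$ and $\lambda'$, their values of $W$ differ by at most $2\|\lambda-\lambda'\|_1$.

## 3. PROBLEM TRANSFORMATION

We replace the single negotiation of [5] by a sequence of negotiations, each over the part of the allocation that is still uncommitted. A trusted *center* receives the bids privately and announces noisy totals. At the end, each player buys at most one of the bundles she bid for.

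### 3.1 Introduction of phases and slices

**Parameters.** Let $\ell=\lceil\log_2k\rceil$. There are $S=4\ell$ phases, each with $T\ge k^2$ rounds. Write $I_s$ for the rounds of phase $s$. For $1\le s\le S+1$, define

$$m_s=(3/4)^{\max\{0,s-\ell-1\}},\qquad \delta_s=\frac{2^{\min\{0,s-\ell\}}}{5S},\qquad D_s=\sum_{q=1}^s\delta_q,\qquad f_s=(1-2D_s)m_s .$$

Put $w_s=m_s-m_{s+1}$ for $s\le S$. This is $0$ for $s\le\ell$ and $m_s/4$ afterwards. There are $G=3\ell$ slices, indexed by $g\in\{\ell+1,\dots,S\}$. Slice $g$ carries probability $w_g$ and is settled at the end of phase $g$. Thus $m_s$ is the probability still unsettled when phase $s$ begins.

The noise and learning parameters are

$$\gamma=\frac1{5kS^2},\quad \Lambda=\ln\frac{kG}\gamma,\quad \tau_s=\frac{\sqrt{8\Lambda}}{\delta_s},\quad \sigma_s=\tau_s\sqrt T,\quad \eta_s=\frac1{\tau_sT\sqrt G},\quad h_s=\frac{4\Lambda}{\delta_s}.$$

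We will use the following immediate consequences:

$$D_s\le\tfrac14,\quad f_s\ge \tfrac{m_s}2,\quad m_{S+1}\le\tfrac1k,\quad 4\gamma\le\delta_s\le\tfrac1{20},\quad \delta_1\le\tfrac1{2k},\quad 1\le\Lambda=O(\ell).$$

**One phase.** Let $p_{i0}=(0,0)$, and let $p_{is}=\frac1T\sum_{t\in I_s}(x_{it},v_i(x_{it}))$ be the average of $P_i$'s bids $x_{it}$ in phase $s$. The center needs only the consumption part $x(p_{is})$.

When phase $s$ begins, the center holds *commitments* $\mu^s_{iq}\ge0$ to the earlier plans $p_{iq}$, $0\le q<s$. They are defined in Eq. 5 below and sum to $1-f_s$. Prices restart at $0$, and each round $t\in I_s$ proceeds as follows.

1. The adversaries post prices $a_t$. Each $P_i$ then sends the center a bid $x_{it}\in\mathcal X$.
2. The center forms $z_{it}=\sum_{q<s}\mu^s_{iq}\,x(p_{iq})+f_sx_{it}\in\mathcal X$ and $Z_t=\sum_i z_{it}$. It draws a noise vector $\xi_t^g\in\mathbb R^n$ for each of the $G$ slices and announces
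$$Y_t=Z_t+\sigma_s\sum_g\xi^g_t.\tag{2}$$
3. Adversary $A_j$ moves to the price $a\in[0,u_j]$ that maximizes $aY_{tj}-r_j(a)-(a-a_{tj})^2/(2\eta_s)$.

For hinge losses, step 3 is Greedy Projection [19]. In general it is the composite update of [7]. A player sees the prices and announcements, and nothing else. She bids *straightforwardly* if $x_{it}$ always maximizes $v_i(x)-\langle a_t,x\rangle$, that is, if she has zero roundwise regret.

**Noise.** The $\xi^g_t$ are independent standard Gaussian vectors, with one rare exception. At the start of each phase, with probability $\gamma$, the center secretly chooses a uniformly random pair $(i,g)$. Throughout that phase it shifts the mean of $\xi_t^g$ to $-h_sz_{it}/\sigma_s$. This exception keeps the likelihood ratios below bounded.

**Weights.** After phase $s$, the center computes

$$L^g_{is}=-\frac1{\sigma_s}\sum_{t\in I_s}\langle\xi^g_t,z_{it}\rangle,\qquad V_{is}=\frac1{\sigma_s^2}\sum_{t\in I_s}\|z_{it}\|_2^2\le\frac1{\tau_s^{2}},$$

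$$M^g_{is}=e^{L^g_{is}-V_{is}/2},\qquad N_s=1-\gamma+\frac\gamma{kG}\sum_{i,g}e^{h_sL^g_{is}-h_s^2V_{is}/2}.$$

Note that $h_s^2V_{is}/2\le\Lambda$. The *actual* and *provisional* survival factors are

$$K^g_{is}=\frac{e^{-\delta_s}M^g_{is}}{N_s},\qquad \hat K^g_{is}=\min\{1,\,e^{-\delta_s}M^g_{is}\}.\tag{3}$$

LEMMA 3.1. *In every run, $0<K^g_{is}\le1$.*

PROOF. We omit indices. Positivity is clear. If $L\le\delta/2$, then $e^{-\delta}M\le e^{-\delta/2}\le1-\delta/4\le1-\gamma\le N$. Otherwise $(h-1)L\ge2\Lambda-\delta/2$. Keeping one summand of $N$ then gives $N\ge e^{hL-2\Lambda}\ge e^{L-\delta/2}\ge e^{-\delta}M$. □

Let $\rho^g_{is}=\prod_{q=1}^sK^g_{iq}$ for $0\le s\le g$, and $\rho^g_{is}=0$ for $s>g$. Each slice is served from the last phase it survives, so the weight of phase $s$ is

$$\lambda_{is}=\sum_gw_g\,(\rho^g_{is}-\rho^g_{i,s+1})\quad(1\le s\le S),\qquad \lambda_{i0}=1-\sum_{s\ge1}\lambda_{is}.\tag{4}$$

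By Lem. 3.1, these weights form a probability vector. Define $\hat\rho$ and $\hat\lambda$ from $\hat K$ in the same way. For $0\le q<s\le S+1$, the commitments are

$$\mu^s_{iq}=\sum_{g<s}w_g\,(\hat\rho^g_{iq}-\hat\rho^g_{i,q+1})+2\delta_{q+1}m_s.\tag{5}$$

The first term records the settled slices. The second reserves room for fallbacks in the unsettled ones. Summing over $q$ gives $(1-m_s)+2D_sm_s=1-f_s$, as required.

Commitments use $\hat K$ because $N_s$ involves every player and every slice. Induction on $s$ therefore gives the following property.

> **Separation.** For $t\in I_s$, the vector $z_{it}$ is a function of $P_i$'s own bids and of the earlier noise vectors of slices $g<s$.

**Outcome.** For each $s$ and $t\in I_s$, with probability $\lambda_{is}/T$, player $P_i$ receives $x_{it}$ and pays $\langle a_t,x_{it}\rangle$. With probability $\lambda_{i0}$ she receives and pays nothing. The center correlates these lotteries by a standard argument of Shapley–Folkman type.

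LEMMA 3.2. *The lotteries can be drawn jointly so that the realized penalty is at most $n+B(\sum_{i,s}\lambda_{is}x(p_{is}))$.*

PROOF. Consider all arrays that give each player a lottery over her options and have the prescribed total expected consumption. They form a polytope defined by nonnegativity and $k+n$ equations. A vertex has at most $k+n$ nonzero entries, so it randomizes for at most $n$ players.

Draw a random vertex whose mean is the prescribed array, and then draw from its lotteries. Since $B$ is monotone and 1-Lipschitz in $\|\cdot\|_1$, each randomizing player raises the penalty by at most 1. □

### 3.2 Planning as learning in successive games

Fix the players' strategies and coins. Everything before the final lottery is then a function of the noise. We write $\mathbb P$ for the actual law of the noise and $\mathbb P_0$ for the law without mean shifts. All formulas, including the one for $N_s$, stay the same under $\mathbb P_0$.

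Shifting a standard Gaussian by $b$ multiplies its density by $\exp(\langle b,\xi\rangle-\|b\|_2^2/2)$. Since $z_{it}$ is determined before the noise of round $t$, we may apply this formula round by round. It has two consequences:

- For every real $h$, the variable $\exp(hL^g_{is}-h^2V_{is}/2)$ has mean 1 under $\mathbb P_0$, given the earlier phases.
- On the first $s$ phases, $d\mathbb P/d\mathbb P_0=N_1\cdots N_s$. In particular, the two laws have the same null sets.

#### 3.2.1 Regret within a phase

LEMMA 3.3. *There are random variables $R_{sj}\ge0$ such that, for all $a\in[0,u_j]$,*

$$\frac1T\sum_{t\in I_s}\big[(a-a_{tj})Z_{tj}-r_j(a)+r_j(a_{tj})\big]\le R_{sj}.$$

*Their sum $R_s=\sum_jR_{sj}$ satisfies $\mathbb E_0R_s\le4n\tau_s\sqrt G$.*

PROOF. Omit $s$ and $j$. Let $a_t^+$ be the price produced by step 3, and let $\zeta_t=Y_t-Z_t$. Strong concavity in step 3, together with $(a_t^+-a_t)Y_t\le(a_t^+-a_t)^2/(2\eta)+\eta Y_t^2/2$, yields

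$$(a-a_t)Y_t-r(a)+r(a_t^+)\le\frac{(a-a_t)^2-(a-a_t^+)^2}{2\eta}+\frac\eta2Y_t^2.$$

Sum over the phase. The first price is $0$, so $\sum_t r(a_t)\le\sum_t r(a_t^+)$. We may therefore take

$$R_{sj}=\frac1T\Big(\frac1{2\eta}+\frac\eta2\sum_tY_t^2+\Big|\sum_t\zeta_t\Big|+\Big|\sum_ta_t\zeta_t\Big|\Big).$$

Under $\mathbb P_0$, the last two sums are martingales with variance at most $\sigma^2GT$. Also $\mathbb E_0\sum_jY_{tj}^2\le k^2+nG\sigma^2$. Hence

$$\mathbb E_0R_s\le3n\tau\sqrt G+\frac{k^2}{2\tau T\sqrt G}\le4n\tau\sqrt G.\qquad\square$$

The profiles that respect the commitments of phase $s$ form the set

$$\mathcal F^s=\prod_i\Big(\sum_{q<s}\mu^s_{iq}p_{iq}+f_sF_i\Big).$$

Let $\Phi_s=\sup_{\mathcal F^s}W$. Let $\bar p^s\in\mathcal F^s$ be the profile that fills each player's free part with $p_{is}$.

LEMMA 3.4. *Suppose each player has external regret at most $\Delta$ in phase $s$, for the rewards $v_i(x)-\langle a_t,x\rangle$. Then $W(\bar p^s)\ge\Phi_s-R_s-f_sk\Delta/T$.*

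PROOF. For $p\in\mathcal F^s$, we apply Eq. 1, the players' regret bounds, and Lem. 3.3, in that order:

$$\begin{aligned}W(p)&\le\sum_iv(p_i)-\frac1T\sum_{t\in I_s}\Big[\Big\langle a_t,\sum_ix(p_i)\Big\rangle-r(a_t)\Big]\\&\le\sum_iv(\bar p^s_i)-\frac1T\sum_{t\in I_s}\big[\langle a_t,Z_t\rangle-r(a_t)\big]+\frac{f_sk\Delta}T\\&\le\sum_iv(\bar p^s_i)-B\Big(\frac1T\sum_{t\in I_s}Z_t\Big)+R_s+\frac{f_sk\Delta}T .\end{aligned}$$

The average of the $Z_t$ is the total consumption of $\bar p^s$. □

#### 3.2.2 Social optimality

Let $\mathcal E$ be the event that $|L^g_{is}|\le\delta_s/2$ for all $i,g,s$. Markov's inequality, applied to $\exp(\pm h_sL^g_{is}-h_s^2V_{is}/2)$, bounds each one-sided failure probability by $e^{-\Lambda}$. So $\mathbb P_0(\mathcal E^c)\le2\gamma S$. Since $V_{is}\le\delta_s$, on $\mathcal E$ we have

$$1-2\delta_s\le\hat K^g_{is}=e^{-\delta_s}M^g_{is}=K^g_{is}N_s.\tag{6}$$

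Put $\theta_s=8\delta_s$ for $s\le\ell$ and $\theta_s=1$ for $s>\ell$. On $\mathcal E$, old commitments never grow and new ones are limited:

$$\mu^{s+1}_{iq}\le\mu^s_{iq}\quad(q<s),\qquad\mu^{s+1}_{is}\le\theta_sf_s.\tag{7}$$

For the first inequality, the difference is zero if $s\le\ell$. Otherwise it equals $w_s[\hat\rho^s_{iq}(1-\hat K^s_{i,q+1})-2\delta_{q+1}]$, which is nonpositive by Eq. 6.

For the second, $\mu^{s+1}_{is}\le w_s+2\delta_{s+1}m_s$. This is at most $4\delta_sm_s$ if $s\le\ell$, and at most $m_s/2$ otherwise.

We also have $\theta_s\le1$ and $\sum_s\theta_s/\delta_s\le68\ell^2$. The definitions and Lem. 3.3 then give

$$\sum_s\theta_sf_s\le5,\qquad\mathbb E_0\sum_s\theta_sR_s\le272\,n\ell^2\sqrt{8\Lambda G}=O(n\log^3k).\tag{8}$$

The next lemma transfers bounds from provisional to actual weights.

LEMMA 3.5. *Let $\Psi$ be a function of the run and of a weight array, with $|\Psi|\le2k$ and $|\Psi(\lambda)-\Psi(\lambda')|\le2\|\lambda-\lambda'\|_1$. Suppose $\Psi(\hat\lambda)\le\Xi$ almost surely on $\mathcal E$, for a random variable $\Xi\ge0$. Then $\mathbb E\Psi(\lambda)\le\mathbb E_0\Xi+4$.*

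PROOF. The laws $\mathbb P$ and $\mathbb P_0$ are within total variation distance $\gamma S$. Replacing one by the other costs at most $4k\gamma S\le1$. The event $\mathcal E^c$ contributes at most $4k\gamma S\le1$.

On $\mathcal E$, Eq. 6 and Lem. 3.1 give $|K^g_{is}-\hat K^g_{is}|\le|N_s-1|$. All factors lie in $[0,1]$, so every $|\rho-\hat\rho|$ is at most $\sum_s|N_s-1|$. Thus $\|\lambda-\hat\lambda\|_1\le2kS\sum_s|N_s-1|$. Since $\mathbb E_0|N_s-1|\le2\gamma$, changing the weights costs at most $8k\gamma S^2<2$. □

THEOREM 3.6. *Suppose that, almost surely, every player has external regret at most $\Delta\ge0$ in every phase. Then the expected loss is at most $O(n\log^3k)+5k\Delta/T$. The implied constant is absolute.*

PROOF. We first work on $\mathcal E$ and show that

$$(1-\theta_s)\mathcal F^s+\theta_s\bar p^s\subseteq\mathcal F^{s+1}.$$

The $i$th component of a profile on the left has the form

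$$\sum_{q<s}\mu^s_{iq}p_{iq}+\theta_sf_sp_{is}+(1-\theta_s)f_sp',\qquad p'\in F_i.$$

By Eq. 7, subtracting $\sum_{q\le s}\mu^{s+1}_{iq}p_{iq}$ leaves a nonnegative combination of points of $F_i$. Its total weight is $f_{s+1}$, which proves the inclusion.

Concavity of $W$ and Lem. 3.4 now give

$$\Phi_{s+1}\ge\Phi_s-\theta_s\,(R_s+f_sk\Delta/T).$$

Initially, weight $2\delta_1$ is committed to the empty plan, whose welfare is zero. So $\Phi_1\ge(1-2\delta_1)\mathrm{OPT}\ge\mathrm{OPT}-1$.

Let $\Psi(\lambda)$ be OPT minus the value of $W$ at the profile $(\sum_s\lambda_{is}p_{is})_i$. For each player, the profile defined by $\hat\lambda$ and any member of $\mathcal F^{S+1}$ share a part of weight $1-m_{S+1}$. Their values of $W$ therefore differ by at most $4km_{S+1}\le4$. On $\mathcal E$ we conclude that

$$\Psi(\hat\lambda)\le5+\sum_s\theta_sR_s+5k\Delta/T.$$

Now apply Lem. 3.5 and Eq. 8. The final lottery preserves expected values, and by Lem. 3.2 it adds at most $n$ to the penalty. □

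### 3.3 Communication costs

With $T=k^2$, the mechanism has $O(k^2\log k)$ rounds. In each round a player solves her own planning problem at the posted prices and sends one $n$-vector. She never reports a value. If her problem is a linear program whose vertices have $b$-bit consumption entries, then $nb$ bits per round suffice, however many variables and constraints it has. We assume that the center computes with exact reals.

## 4. DESIGN GOALS

We now show that the hypothesis of Thm. 3.6 follows from self-interest. We then turn to the remaining goals of [5].

**Incentive compatibility.** Fix $P_i$ and arbitrary strategies for everyone else. Even the adversaries may deviate, by setting prices as any function of past announcements. Consider a fictitious run in which no means are shifted and $z_{it}$ is omitted from Eq. 2. Let $\mathbb Q$ be the law of its announcements. By separation, $\mathbb Q$ does not depend on $P_i$'s strategy. We argue conditionally on all agents' coins, and the conclusions follow by averaging.

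LEMMA 4.1. *Let $1\le s\le g$, and let $\varphi$ be a bounded function of the announcements in phases $1,\dots,s$. For every strategy of $P_i$,*

$$\mathbb E[\rho^g_{is}\varphi]=e^{-D_s}\,\mathbb E_{\mathbb Q}\varphi.$$

PROOF. The density $N_1\cdots N_s$ cancels the denominators in $\rho^g_{is}$. Hence

$$\mathbb E[\rho^g_{is}\varphi]=e^{-D_s}\,\mathbb E_0\Big[\varphi\prod_{q=1}^sM^g_{iq}\Big].$$

The product is the density of the law under which $\xi^g_t$ has conditional mean $-z_{it}/\sigma_q$ for all $t\in I_q$, $q\le s$. Put $\tilde\xi^g_t=\xi^g_t+z_{it}/\sigma_q$. Under that law, the $\tilde\xi^g_t$ and the noise vectors of the other slices are independent standard Gaussians. Eq. 2 becomes

$$Y_t=\sum_{i'\ne i}z_{i't}+\sigma_q\Big(\tilde\xi^g_t+\sum_{g'\ne g}\xi^{g'}_t\Big).$$

By separation, each $z_{i't}$ is a function of past announcements and of the noise of slices $g'<q$. Since $q\le g$, these slices do not include $g$. The displayed recursion is therefore exactly that of the fictitious run. □

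Define the constants

$$\kappa_s=w_se^{-D_s}+\sum_{g>s}w_g\,(e^{-D_s}-e^{-D_{s+1}})>0\qquad(1\le s\le S).$$

THEOREM 4.2. *For all strategies of all agents, the expected payoff of $P_i$ is*

$$\sum_{s=1}^S\frac{\kappa_s}T\sum_{t\in I_s}\mathbb E_{\mathbb Q}\big[v_i(x_{it})-\langle a_t,x_{it}\rangle\big],\tag{9}$$

*where her bids are obtained by applying her strategy to the fictitious announcements. Consequently, straightforward bidding is dominant. Moreover, every best response to any strategies of the others has zero roundwise regret almost surely.*

PROOF. Let $\varphi$ be a bounded function of the announcements through phase $s$. Apply Lem. 4.1 to each nonzero term of Eq. 4, with index $s$ or $s+1$. This gives $\mathbb E[\lambda_{is}\varphi]=\kappa_s\mathbb E_{\mathbb Q}\varphi$. Taking $\varphi=v_i(x_{it})-\langle a_t,x_{it}\rangle$ proves Eq. 9.

Neither $\kappa_s$ nor $\mathbb Q$ depends on $P_i$'s strategy, so straightforward bidding maximizes every term. Let $\mathrm{Reg}_s\ge0$ be the roundwise regret of another strategy in phase $s$. That strategy falls short by exactly $\sum_s\kappa_s\mathbb E_{\mathbb Q}[\mathrm{Reg}_s]/T$.

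For a best response this sum vanishes. Lem. 4.1 then gives $\mathbb E[\rho^S_{is}\mathrm{Reg}_s]=0$. Since $\rho^S_{is}>0$, we have $\mathrm{Reg}_s=0$ almost surely in the actual run. □

**Efficiency.** Thms. 3.6 and 4.2 combine to give our main guarantee.

COROLLARY 4.3. *Let the adversaries follow step 3. In every Nash equilibrium among the players, including the dominant-strategy equilibrium, the expected loss is $O(n\log^3k)$.*

In particular, threats cannot sustain an equilibrium with larger loss. The same argument applies to Bayes–Nash equilibria under any prior.

**Individual rationality.** The empty bundle is always available, so each straightforward bid has nonnegative payoff at its own round's prices. A straightforward player therefore has nonnegative payoff in every realization, whatever the others do.

**Budget balance.** We regard the center and the adversaries as one account, which collects the payments and covers the penalty. Its *deficit* is the penalty minus the payments.

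THEOREM 4.4. *Suppose the penalties are hinge losses and the adversaries follow step 3. For all strategies of the players, the expected deficit is at most $O(n\log^3k)$.*

PROOF. Fix a resource $j$. Here $u_j=1$ and $r_j(a)=ay_j$. Define unpaid consumption by $b_{i0}=0$ and $b_{is}=\frac1T\sum_{t\in I_s}(1-a_{tj})x_{itj}$. Put $U_s=\sum_i\sum_{q<s}\mu^s_{iq}b_{iq}$.

For $t\in I_s$ we have $Z_{tj}\ge U_s+f_s\sum_ix_{itj}$. So Lem. 3.3 with $a=1$ implies

$$f_s\sum_ib_{is}\le\max\{0,y_j-U_s\}+R_{sj}.$$

On $\mathcal E$, Eq. 7 then gives $U_{s+1}\le\max\{U_s,y_j\}+\theta_sR_{sj}$. Since $U_1=0$, we obtain $U_{S+1}\le y_j+\sum_s\theta_sR_{sj}$.

Under the weights $\hat\lambda$, let $X$ be the consumption of resource $j$ and $U$ its unpaid part. Then $U\le\min\{X,U_{S+1}\}$. The deficit on this resource is

$$\max\{0,X-y_j\}-(X-U)\le\max\{0,U-y_j\}\le\sum_s\theta_sR_{sj}.$$

Sum over $j$, and apply Lem. 3.5, Eq. 8 and Lem. 3.2. □

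The account may also run a surplus. For $k\ge3$, the device of Faltings [8] makes the balance exact: exclude one uniformly random player, ignore her bids, and give her the account's net income. This preserves dominance and reduces the attainable welfare by at most 1. The excluded player may lose money. For hinge losses, Thm. 4.4 limits the expected cost of this role to $O(n\log^3k/k)$ per player.

## 5. A LOWER BOUND

We now show that a loss nearly linear in $n$ is unavoidable. Consider any mechanism of the following form. A center repeatedly sends an arbitrary private message to a player of its choice, who answers with one bit. No player is asked more than $C$ times. The center then assigns bundles and payments. It may randomize throughout, and the payments need only be integrable. The mechanism recommends a strategy, possibly randomized, for each valuation.

THEOREM 5.1. *There is an absolute constant $\alpha>0$ such that, for all $k\ge2$ and $n,C\ge1$, some choice of capacities with hinge losses has the following property. If the recommended strategies are $\varepsilon$-dominant with $\varepsilon\le1/4000$, then on some profile of linear planning problems their expected loss is at least*

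$$\frac1{30000}\min\Big\{\Big\lfloor\frac k2\Big\rfloor,\ \Big\lfloor\frac{\alpha n}{\log(2C)}\Big\rfloor\Big\}.$$

The idea is that a player with a long list of plans cannot commit to all of it in a few bits. He can wait to learn which entry matters, and then decide whether it is on his list.

PROOF. *Step 1: the instances.* Let $N=8\cdot10^6C^3+1$. By Hoeffding's inequality and a union bound, for some $d=O(\log(2C))$ there are $N+1$ vectors in $\{\pm1\}^d$ whose pairwise inner products are at most $d/10$ in absolute value. Call one of them $c_*$, and call the set of the others $\mathcal C$.

A *block* has two players, Alice and Bob, and $2d$ resources $(j,\pm1)$, each of capacity $1/d$. The bundle $x(c)$ contains $1/d$ of each resource $(j,c_j)$. For a set $A$ of sign vectors, define

$$q_A(x)=\max\Big\{\sum_{c\in A}\nu_c:\ \nu\ge0,\ \sum_{c\in A}\nu_c\le1,\ \sum_{c\in A}\nu_cx(c)\le x\Big\}.$$

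Choose distinct $c_0,c_1\in\mathcal C$ uniformly. Bob's list $H$ contains $c_*$, and it contains each member of $\mathcal C\setminus\{c_0,c_1\}$ independently with probability $1/2$. His valuation is $q_{-H}/9$. One of three equally likely cases completes the instance.

| Case | $H\cap\{c_0,c_1\}$ | Alice's valuation |
|---|---|---|
| $0$ | $\{c_0\}$ | $v^0=q_{\{c_0\}}/900$ |
| $1$ | $\{c_1\}$ | $v^1=q_{\{c_1\}}/900$ |
| $2$ | $\emptyset$ | $v^2=q_{\{c_0,c_1\}}/18$ |

Use $\min\{\lfloor k/2\rfloor,\lfloor n/(2d)\rfloor\}$ independent blocks, and give any remaining players the zero valuation. Compute each block's loss from its own players and resources alone. The total loss is at least the sum of the block losses, so it suffices to show that each block loses $1/30000$ in expectation.

Fix a block, and let all players outside it follow their recommendations. Write $\omega$ for their valuations together with all coins except Bob's.

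*Step 2: what efficiency requires.* Fix $c_0,c_1$. Let $b_e$ be Bob's randomized strategy of drawing $H$ as in case $e$ and following its recommendation. Let $\mathcal L_e\ge0$ be the expected block loss in case $e$. When Alice follows the recommendation for $v^e$ against a strategy $b$, let $Q_e(b)$ be the expectation of the function $q$ in $v^e$, evaluated at her bundle.

In cases 0 and 1, both players can be fully served without penalty. Therefore

$$Q_e(b_e)\ge1-900\mathcal L_e\qquad(e=0,1).\tag{10}$$

In case 2, consider the resources common to $x(c_0)$ and $x(c_1)$. Their total capacity is $\chi=(1+\langle c_0,c_1\rangle/d)/2\ge0.45$. For $c\in H$, the amount of them used by $x(-c)$ is

$$\frac{d+\langle c_0,c_1\rangle-\langle c_0,c\rangle-\langle c_1,c\rangle}{4d}\ge\frac\chi2-\frac1{20}\ge\frac\chi3.$$

If Alice and Bob obtain values $q/18$ and $q'/9$, the penalty is thus at least $(q+q'/3-1)/3$. The welfare is then at most $1/18+(1-q)/3$, whereas serving Bob alone yields $1/9$. Hence

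$$Q_2(b_2)\le\tfrac56+3\mathcal L_2.\tag{11}$$

*Step 3: what dominance requires.* Let $U(v,b)$ be Alice's expected payoff when she has valuation $v$ and follows its recommendation against $b$. Put $J(b)=18\,[U(v^2,b)-U(0,b)]$. For every $b$ and $e\in\{0,1\}$,

$$0.98\,Q_e(b)-36\varepsilon\le J(b)\le Q_2(b)+18\varepsilon.\tag{12}$$

The upper bound holds because valuation $0$ can imitate $v^2$. For the lower bound, $v^2$ can imitate $v^e$, which gives $U(v^2,b)\ge U(v^e,b)+(\frac1{18}-\frac1{900})Q_e(b)-\varepsilon$. In turn $v^e$ can imitate $0$, which gives $U(v^e,b)\ge U(0,b)-\varepsilon$.

*Step 4: three strategies that wait.* Add dummy questions at the end, so that Bob answers exactly $C$ times. Represent each $b_e$ by its conditional probability of answering 1 given Bob's history, defined arbitrarily at impossible histories. This preserves the law of the interaction. Couple the three rules by comparing their probabilities with one fresh uniform random number at each question.

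Follow $b_2$ until the first question, if any, at which the three answers are not all equal. For $e\in\{0,1\}$, let $E_e$ be the event that at this question $b_e$ differs from $b_2$ while $b_{1-e}$ does not. Define three strategies:

- For $e\in\{0,1\}$, strategy $b'_e$ switches permanently to $b_e$ if $E_e$ occurs, starting with that answer. Otherwise it continues with $b_2$.
- Strategy $b'$ switches to $b_0$ on $E_0$ and to $b_1$ on $E_1$. Otherwise it continues with $b_2$.

The events $E_0$ and $E_1$ are disjoint. For each valuation of Alice and each realization of the randomness, the runs of $b'_0$ and $b'_1$ are therefore the runs of $b'$ and $b_2$, in some order. Consequently

$$J(b'_0)+J(b'_1)=J(b')+J(b_2).\tag{13}$$

*Step 5: waiting is rarely noticeable.* Let Alice act as $v^0$. Let $\pi_0$ be the probability that $b_1$ ever disagrees with $b_2$ along the run of $b_2$. Outside this event, $b'_0$ and $b_0$ produce the same run. So $Q_0(b'_0)\ge Q_0(b_0)-\pi_0$. Define $\pi_1$ symmetrically. We claim that each $\pi_e$ has average at most $10^{-3}$ over $(c_0,c_1)$.

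Let $\Pi$ be Bob's string of answers. Let $\mathsf P_1$ and $\mathsf P_2$ be the laws of $(\omega,\Pi)$ under $b_1$ and $b_2$, with Alice acting as $v^0$. Condition on $\omega$, take a prefix $u$, and let $\phi_1,\phi_2$ be the two probabilities of answering 1 next. Then

$$\mathsf P_2(u)(\phi_2-\phi_1)=(1-\phi_1)[\mathsf P_2(u1)-\mathsf P_1(u1)]-\phi_1[\mathsf P_2(u0)-\mathsf P_1(u0)].$$

Take absolute values, sum over all prefixes, and average over $\omega$. This gives $\pi_0\le2C\,\mathrm{TV}(\mathsf P_1,\mathsf P_2)$.

Now fix only $c_0$, which determines $v^0$. Let $H$ omit $c_0$ and include each of the other $N-1$ members of $\mathcal C$ by a fair coin. Then $\mathsf P_1$ and $\mathsf P_2$ are the conditional laws given $c_1\in H$ and $c_1\notin H$. The coins are independent of each other and of $\omega$, so the mutual informations satisfy

$$\sum_{c_1\ne c_0}I(\mathbf 1[c_1\in H];\omega,\Pi)\le I(H;\Pi\mid\omega)\le C.$$

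By Pinsker's inequality, each summand is at least $\mathrm{TV}(\mathsf P_1,\mathsf P_2)^2/2$. The average of $\pi_0$ is thus at most $2C\sqrt{2C/(N-1)}=10^{-3}$. The same holds for $\pi_1$.

*Step 6: conclusion.* Combining Eqs. 10–13 with Step 5 and $Q_2(b')\le1$ gives

$$0.98\,(2-900\mathcal L_0-900\mathcal L_1-\pi_0-\pi_1)\le\tfrac{11}6+3\mathcal L_2+108\varepsilon.$$

Averaging over $(c_0,c_1)$ yields $900\,\mathbb E[\mathcal L_0+\mathcal L_1+\mathcal L_2]\ge0.09$. The block's expected loss is one third of this expectation, and so is at least $1/30000$. □

On these instances, a straightforward bid can always be taken to be $0$ or some $x(c)$. Our mechanism therefore fits the model with $C=O(nk^2\log k)$. For any polynomial budget at least this large, and for $n$ between a sufficiently large multiple of $\log k$ and $k$, the optimal worst-case loss lies between $\Omega(n/\log k)$ and $O(n\log^3k)$.

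## 6. RELATED WORK

Our model, the adversarial agents and the averaging argument in Lem. 3.4 come from Calliess and Gordon [5]. Parkes and Shneidman [15] and Tanaka et al. [18] combine distributed optimization with VCG payments. They obtain exact or asymptotic ex-post Nash implementation, which protects a player when the others follow the protocol for some valuations. Thm. 5.1 shows that their vanishing loss cannot be retained under dominant strategies and short messages.

Random-order allocation algorithms that post prices, such as that of Agrawal and Devanur [1], give dominant strategies. Their total error grows as $\sqrt k$, and this dependence is unavoidable in the random-order model [2]. Cor. 4.3 reduces the dependence on $k$ to a polylogarithm by consulting each player repeatedly.

McSherry and Talwar [13] connected differential privacy with approximate truthfulness. The work closest to ours is that of Hsu et al. [10], who add Gaussian noise to dual decomposition with no-regret prices. They obtain error $\tilde O(n/\epsilon)$ at privacy level $\epsilon$, together with approximately dominant strategies. One phase of our mechanism is essentially their algorithm. Our contribution is the weighting and settlement scheme, which removes the incentive error entirely at a polylogarithmic cost. Earlier routes from privacy to exact truthfulness [11, 14] are direct mechanisms, in which agents report their whole types.

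Several ingredients have precedents. Consensus estimates [9] make a public statistic insensitive to individual bids. The privacy blanket [4] extracts an input-independent part of a private distribution. Importance weights are used to compute truthful payments in [3]. Mixing in a rare alternative distribution to bound likelihood ratios is a known device in privacy; see [12].

Rubinstein et al. [17] and Dobzinski, Ron and Vondrák [6] separate the communication costs of dominant-strategy and ex-post implementation; see also Qiu [16]. The use of opponents who splice together honest strategies comes from this literature. The lower bounds in [6] concern deterministic mechanisms with public messages, and that paper names both private channels and dominance in expectation as directions for further study. Our two bounds concern the model that allows both.

## 7. DISCUSSION

We have modified price negotiation so that minimizing roundwise regret is the same as maximizing expected payoff, regardless of the other agents' behavior. The resulting loss is $O(n\log^3k)$. When the optimal welfare is proportional to $k$, the relative loss is $\tilde O(n/k)$. In the range covered by Sec. 5, no dominant-strategy mechanism with polynomial communication improves on this by more than logarithmic factors.

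The guarantees rest on several assumptions. Players are risk neutral and see the prices before bidding. A learner with only small external regret preserves efficiency, but may forgo some of her own payoff. The center must keep bids and noise secret, so the mechanism is less decentralized than that of [5], although all planning remains local. Our constants are large, and we have not evaluated the mechanism experimentally.

Three questions remain open. We do not know whether the loss must grow with $k$ at all, whether a similar bound holds for hard constraints that must be met in every run, or whether it can be achieved with public bids.
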